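# Second-order minimax estimation in the extended single-index model with responses missing at random

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the index in an extended single-index model when responses are missing at random. The dimension is fixed, the mean function is bounded with known integer Sobolev smoothness $s\ge2$, the errors have bounded conditional moments, and the covariate density of the complete cases is smooth, positive and exponentially decaying. The mean squared error of a three-step estimator is expanded beyond its first-order variance. The next term has relative order $n^{-(2s-2)/(2s+1)}$ and equals a weighted risk for estimating the derivative of the mean function.

When the variance function belongs to an exponential family, we find the local minimax value of this term, with its exact constant. The lower bound holds even if the covariate distribution and the response probability are known. It is attained by a complete-case estimator with data-driven bandwidths. In this minimax sense, imputation improves neither the first nor the second term of the risk.

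**Key words:** Missing data; Single-index models; Second-order efficiency; Bandwidth selection; Pinsker constant.

## 1 Introduction

The single-index model
$$Y=g(\beta^\top X)+\varepsilon,\qquad E(\varepsilon|X)=0,\tag{1.1}$$
reduces a regression on $d$ covariates to a regression on one. Root-$n$ estimators of $\beta$ have been obtained from average derivatives (Härdle and Stoker, 1989), least squares (Ichimura, 1993; Härdle, Hall and Ichimura, 1993) and quasi-likelihood (Carroll et al., 1997). See Xu et al. (2026) for recent work on efficiency. Cui, Härdle and Zhu (2011) studied the extended model
$$E(Y|X)=\mu\{g(\beta^\top X)\},\qquad \operatorname{Var}(Y|X)=\sigma^2V\{g(\beta^\top X)\},\tag{1.2}$$
where $\mu$ and $V$ are known, $g$ is unknown, $\|\beta\|=1$ and $\beta_1>0$.

Wang, Zhang and Härdle (2016) considered (1.2) with missing responses. The data are $n$ independent copies of $(X,\delta,\delta Y)$, and $P(\delta=1|X,Y)=\pi(X)$. Their method imputes the missing values and then solves an estimating equation. It leaves two questions open.

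The first concerns the bandwidth. They remark that its proper choice for $\beta$ depends on the second-order term of the mean squared error, but they do not calculate that term. The second is whether imputation helps. Their simulations favour it over complete-case analysis. At first order, however, complete cases are known to suffice in regression models of this kind (Müller and Schick, 2017), so an asymptotic gain would have to appear at higher order. Both questions lead to the same problem: how small can the second-order term be, over all estimators?

We solve this problem for fixed $d$, bounded mean functions of integer smoothness $s\ge2$, smooth light-tailed designs and exponential-family variance functions. Let $\psi$ be a smooth function of the index and $v$ its first-order variance bound. The local minimax value of $nE(\hat\psi-\psi)^2-v$ is
$$\{C^*+o(1)\}\,n^{-(2s-2)/(2s+1)},$$
with $C^*$ given in (3.3). This value is the same whether the design is known exactly or the nonrespondents are discarded.

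Second-order expansions for particular estimators were given by Härdle and Tsybakov (1993), Linton (1995) and Powell and Stoker (1996). Bounds over all estimators were obtained by Golubev and Härdle (2000) for partially linear models. The closest work is that of Dalalyan, Golubev and Tsybakov (2006) on the shift of a symmetric periodic signal in Gaussian white noise. They discovered the connection with estimating a derivative, and found the same exponent and a constant of the same form. Dalalyan (2007) made their estimator adaptive, and Castillo (2007) treated an unknown period. We know of no second-order minimax bound for a single-index model.

Here the design is random and unknown, the errors are heteroscedastic, and the link has no symmetry that would separate it from the index. For the lower bound we transport the link along a flow, which makes it orthogonal to the index in the sense of Cox and Reid (1987). The information lost through not knowing the link is then a posterior variance. For the upper bound we fit different nuisance functions on different folds, as in Newey and Robins (2018). The leading errors of the folds are uncorrelated because the variance in (1.2) depends on $X$ only through the index. The constant is evaluated by the method of Pinsker (1980), localized as in Golubev and Nussbaum (1990).

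Section 2 describes the estimator and Section 3 states the results. Section 4 gives an example. Assumptions and proofs are in Section 5.

## 2 Three-Step Estimation

Write $X=(X^{(1)},W^\top)^\top$, $\beta\propto(1,\theta^\top)^\top$ and $Z=X^{(1)}+\theta^\top W$. Express the variance as a function of the mean and absorb $\sigma^2$, which cancels in (2.3) below. Then (1.2) becomes
$$Y=m(Z)+\varepsilon,\qquad E(\varepsilon|X)=0,\qquad \operatorname{Var}(\varepsilon|X)=V\{m(Z)\}.\tag{2.1}$$
Let $M$ be the constant in the conditions of Section 5.1, and put
$$N=n^{1/(2s+1)},\quad r=N^3/n,\quad h=N^{-2+1/(2s)},\quad \tau=re^{-\sqrt{\log n}},\quad b(z)=B(z)/N.$$
Thus $r=n^{-(2s-2)/(2s+1)}$. We call $(K,B)$ *admissible* if

- $K$ is smooth and compactly supported, $\int K=1$, and $\int y^jK(y)dy=0$ for $1\le j\le s-1$;
- $B$ is positive, continuously differentiable, and a constant multiple of $|z|^{M+2}$ for large $|z|$.

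Write $K_b=K(\cdot/b)/b$. The three steps use disjoint subsamples $\mathcal D_0,\dots,\mathcal D_5$.

**Step 1.** Compute an initial value $\vartheta$ from $\mathcal D_0$. To do so, fit (2.1) by least squares on one sixth of $\mathcal D_0$, as specified in Lemma 5. Improve the result once by Steps 2 and 3 on the other five sixths, and project it on the ball $|\vartheta|\le M+1$.

**Step 2.** Put $T=X^{(1)}+\vartheta^\top W$. We use complete-case local polynomial fits on $T$ of degree $s-1$, with bandwidth $h$ and a smooth density $\Phi$ supported on $[-1,1]$ as kernel. Let $\hat m$, $\hat H$ and $\tilde m$ be the fits of $Y$ on $\mathcal D_1$, of $W$ on $\mathcal D_2$ and of $Y$ on $\mathcal D_3$. Let $\hat p(z)$ be the average of $\delta\Phi_h(T-z)$ over $\mathcal D_1$. Define
$$\hat D(z)=\int K'_{b(z)}(z-y)\hat m(y)dy,\qquad \hat A=\chi(\hat p/\tau)\,\frac{\hat D}{V(\hat m)},\tag{2.2}$$
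where $\chi$ increases smoothly from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$.

**Step 3.** Let $\hat G$ be the average over $\mathcal D_4$ of $\delta\{W-\hat H(T)\}\{W-\hat H(T)\}^\top\hat A(T)\tilde m'(T)$. Set
$$\theta^+=\vartheta+\hat G^{-1}\frac1{|\mathcal D_5|}\sum_{i\in\mathcal D_5}\hat\varphi_i,\qquad \hat\varphi=\delta\{W-\hat H(T)\}\hat A(T)\{Y-\hat m(T)\}.\tag{2.3}$$
The fits are needed only where $\chi(\hat p/\tau)\ne0$. If a needed quantity is undefined, put $\theta^+=\vartheta$.

Now divide the data into $F\ge7$ folds of nearly equal size. Each fold serves in turn as $\mathcal D_5$. Five other folds serve as $\mathcal D_0,\mathcal D_2,\mathcal D_3,\mathcal D_4$ and a validation sample $\mathcal D_6$. The rest form $\mathcal D_1$, of size $n_1\sim n(F-6)/F$. Average the $F$ values of $\theta^+$ with weights $|\mathcal D_5|/n$, and project on the ball of radius $M+1$. The result is $\hat\theta$. It does not use the covariates of nonrespondents.

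## 3 Asymptotic theory

Let $f_X$ be the density of $X$ and $q(x)=\pi(x)f_X(x)$. Define $p$ by $p(z)dz=P(Z\in dz,\delta=1)$, and let
$$H(z)=E(W|Z=z,\delta=1),\qquad S(z)=p(z)\operatorname{Var}(W|Z=z,\delta=1),$$
$$I=\int\frac{m'^2S}{V(m)}dz,\qquad \kappa=\frac p{V(m)}.$$
Let $\psi(\theta)$ be a three times continuously differentiable real function, for instance a coordinate of $\beta$. With $a=\nabla\psi(\theta)$, put
$$v=a^\top I^{-1}a,\qquad w=\frac{a^\top I^{-1}SI^{-1}a}{V(m)},\qquad \mathcal E_n(\hat\psi,P)=nE_P\{\hat\psi-\psi(\theta)\}^2-v.$$
We call $\mathcal E_n$ the excess risk. The leading bias and mean squared error of $\hat D$ are
$$\gamma(z)=(K_{b(z)}*m')(z)-m'(z),\qquad \mathcal M(z)=\gamma(z)^2+\frac{\int K'^2}{n_1b(z)^3\kappa(z)}.$$
Let $\mathcal P$ be the class of laws satisfying conditions (a)–(c) of Section 5.1. These require bounded error moments, a smooth positive $q$ with exponential tails, and a bounded nonconstant $m$ of smoothness $s$.

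**Theorem 3.1.** *Fix $F$ and an admissible pair $(K,B)$. Uniformly over $\mathcal P$,*
$$nE(\hat\theta-\theta)(\hat\theta-\theta)^\top=I^{-1}+I^{-1}\Big\{\int\frac{\mathcal MS}{V(m)}dz\Big\}I^{-1}+o(r),$$
$$\mathcal E_n\{\psi(\hat\theta),P\}=\int w\mathcal M\,dz+o(r).\tag{3.1}$$
*Both integrals are $O(r)$.*

Formula (3.1) shows that the smoothing should be tuned to estimate $m'$ under the weight $w$. This can be done from the data. Let $\tilde w$ be a plug-in estimator of $w$ from $\mathcal D_0$, and put $\hat w=\chi_0\cdot(\Phi_{1/N}*\tilde w)$, where $\chi_0$ is a smooth cutoff equal to one on $[-z_0,z_0]$. Let $\check m$ be the fit of $Y$ on $\mathcal D_6$. Given $\eta>0$ and finitely many admissible pairs, with estimates $\hat D_l$, replace $\hat D$ in (2.2) by the exponentially weighted average
$$\sum_l\hat\lambda_l\hat D_l,\qquad \hat\lambda_l\propto\exp\Big\{-\frac1{\eta r}\int\hat w(\hat D_l-\check m')^2dz\Big\},\qquad\sum_l\hat\lambda_l=1.\tag{3.2}$$

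We next ask whether any estimator does better. Fix $L>0$ and a centre $(\theta_0,m_0,q_0)$. Let $\mathcal P_\alpha$ consist of the laws in $\mathcal P$ with $\int|q-q_0|\le\alpha$ and
$$|\theta-\theta_0|\le\alpha,\qquad \sup|m-m_0|\le\alpha,\qquad \int\{(m-m_0)^{(s)}\}^2dz\le L.$$
Let $\mathcal P^0_\alpha$ be the model in which $(\theta,m)$ obeys these three constraints, $f_X$ and $\pi(\cdot)$ are fixed with product $q_0$, and $Y$ given $X$ follows the natural exponential family with variance function $V$. Let $w_0,\kappa_0$ be the values of $w,\kappa$ at the centre. Define
$$\Gamma=\frac{s-1}{\pi(s+2)}\int\frac{w_0^{(2s+1)/(2s-2)}}{\kappa_0}dz,\qquad C^*=\frac13\{(2s+1)L\}^{3/(2s+1)}\,\Gamma^{(2s-2)/(2s+1)}.\tag{3.3}$$
In such constants $\pi$ is the number $3.14\ldots$

**Theorem 3.2.** *Suppose that the centre is smooth and $V$ belongs to an exponential family, as in conditions (d) and (e). For every small $\alpha>0$,*
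$$\liminf_{n\to\infty}\ r^{-1}\inf_{\hat\psi}\sup_{P\in\mathcal P_\alpha^0}\mathcal E_n(\hat\psi,P)\ge C^*.$$
*The estimators may use all covariates and may depend on $f_X$, $\pi(\cdot)$ and the centre.*

**Theorem 3.3.** *There is a complete-case estimator $\hat\psi^*$, built from (3.2), which depends only on $s,V,\psi$ and the constants in (a)–(c), such that for every centre satisfying (d) and every $L>0$,*
$$\lim_{\alpha\to0}\limsup_{n\to\infty}\ r^{-1}\sup_{P\in\mathcal P_\alpha}\mathcal E_n(\hat\psi^*,P)\le C^*.$$

The two theorems together give the following conclusion.

**Corollary 3.4.** *Assume (a)–(e), with constants large enough that $\mathcal P_\alpha^0\subset\mathcal P$ for small $\alpha$. As $n\to\infty$ and then $\alpha\to0$, the minimax excess risk is $\{C^*+o(1)\}r$ over both $\mathcal P_\alpha$ and $\mathcal P^0_\alpha$. This holds whether all estimators or only complete-case estimators are allowed.*

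**Remark 3.1.** The ideal kernel has Fourier transform $k(\omega)=(1-|\omega|^{s-1})_+$, which is Fejér's kernel when $s=2$. The ideal bandwidth is $B^*(z)/N$, where
$$B^*=B_0\,w_0^{-1/(2s-2)},\qquad B_0=\Big\{\frac{\Gamma}{(2s+1)L}\Big\}^{1/(2s+1)}.$$
Admissible pairs approximate this choice. For $s=2$ the order is $n^{-1/5}$, which lies outside the range $nb_n^4\to0$ assumed by Wang, Zhang and Härdle (2016) for their estimator. The smaller bandwidth $h$, used for the residuals, does not enter (3.1).

**Remark 3.2.** In the worst case, the second-order term costs as much as about $(C^*/v)\,n^{3/(2s+1)}$ observations. The results are minimax statements for fixed $d$, known $s$ and smooth $q$. They do not exclude gains from imputation at particular laws, or when $d$ is comparable to $n$.

## 4 An example

Gaussian covariates with a logistic response probability satisfy condition (b). With $g=\sin$, $\mu=\exp$ and Gaussian errors, as in Example 2 of Wang, Zhang and Härdle (2016), all the conditions hold.

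For an explicit value, take $s=2$, $X\sim N(0,I_d)$, $\theta_0=0$, $V\equiv\sigma^2$, a constant response probability $\pi_0$, and $\psi(\theta)=\theta_1$. Let $\phi$ be the standard normal density and $J=\int m_0'^2\phi$. Then $v=\sigma^2/(\pi_0J)$, $w_0=v\phi/J$ and $\kappa_0=\pi_0\phi/\sigma^2$. Since $\int\phi^{3/2}=(2\pi)^{-3/4}(4\pi/3)^{1/2}$,
$$\frac{C^*r}{v}\approx0.244\,\frac{L^{3/5}}{J}\Big(\frac{\sigma^2}{n\pi_0}\Big)^{2/5}.$$
Only the expected number $n\pi_0$ of complete cases enters. The ideal bandwidth is proportional to $n^{-1/5}e^{z^2/4}$.

## 5 Technical Assumptions and Proofs

### 5.1 Technical Assumptions

The integers $d\ge2$ and $s\ge2$, the function $V$, and the constants $M\ge1$ and $M_1,M_2,\dots$ are fixed. Model (2.1) and missingness at random are assumed throughout.

(a) $V$ is Lipschitz and lies between two positive constants. It may be modified away from the range of $m$ to achieve this. Also $E(|\varepsilon|^k|X)\le M_k$ for every $k$.

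(b) $q$ is positive, $q(0)\ge1/M$ and $q(x)\le Me^{-|x|/M}$. The derivatives of $\log q$ of orders $1,\dots,s+2$ are continuous and bounded by $M(1+|x|)^M$.

(c) $|\theta|\le M$, $|m|\le M$, and $\int_z^{z+1}\{m^{(s)}\}^2\le M$ for every $z$, the derivative being a weak one. The oscillation of $m$ on $[-M,M]$ is at least $1/M$.

(d) The centre satisfies (b) and (c), $m_0$ has $s+1$ bounded derivatives, and $\nabla\psi(\theta_0)\ne0$.

(e) On an open interval containing the closure of the range of $m_0$, $V$ is the variance function of a natural exponential family.

By interpolation, (c) implies that $m',\dots,m^{(s-1)}$ are bounded and Hölder continuous with exponent $1/2$.

### 5.2 Proofs of Theorems

We write $\xi\prec a_n$, or $\xi=O_\prec(a_n)$, if $(E|\xi|^k)^{1/k}=O(n^ca_n)$ for every $k$ and every $c>0$. Such bounds are uniform over $\mathcal P$, and over $z$ in the stated range. Elsewhere $c$ and $C$ are positive constants.

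An event is *negligible* if its probability is smaller than every power of $1/n$. Since $\hat\theta$ is bounded, we may alter its ingredients on negligible events. The altered quantities will have polynomially bounded moments, so these events do not affect any expansion.

Put
$$\|f\|_p^2=\int|f|^2p,\quad R=\{p\ge\tau/4\},\quad R'=\{p\ge\tau/8\},\quad \rho=(nhp)^{-1/2},\quad A=\frac{m'}{V(m)},$$
$$r_*=\frac1{nh^{3/2}}=rN^{-3/(4s)},\qquad \Lambda=1+\sqrt n\,r_*.$$
Comparison of exponents gives
$$\max\{h^{s-1/2},(nh)^{-1},N\sqrt{r/n}\}\le r_*,\qquad h^{s-1/2}\le n^{-1/2},\qquad n^{-1/2}\le r_*\ \text{ if }s=2.\tag{5.1}$$
Moreover $r/\tau\prec1$, while $Nh$, $Nr$ and $(nh\tau)^{-1}$ are $O(n^{-c})$.

In Lemmas 1–4 the subsamples have sizes of order $n$, and $\vartheta$ is a function of $\mathcal D_0$. We assume $\Delta=\theta-\vartheta\prec\Delta_n$, where $\Delta_n$ is $\sqrt{N/n}$ or $n^{-1/2}$. After an alteration we may also assume $|\Delta|\le n^{-1/3}$. Define $p_\vartheta,H_\vartheta,S_\vartheta$ like $p,H,S$, with $T$ in place of $Z$. Write $E_z=E(\cdot|T=z,\delta=1)$, with $\vartheta$ held fixed, and $m_\vartheta(z)=E_zY$.

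**Lemma 1.**

*(i) We have $p_\vartheta(z)+|S_\vartheta(z)|\le Ce^{-c|z|}$ and $E_z|W|^k\le C_k(1+|z|)^{k(M+1)}$. The derivatives in $(z,\vartheta)$ of $\log p_\vartheta$, $H_\vartheta$ and $S_\vartheta/p_\vartheta$, up to order $s+2$, grow at most polynomially in $z$. The density $p$ is bounded below on compact sets, and $I^{-1}$ is bounded.*

*(ii) On $R'$, $m_\vartheta-m\prec\Delta_n$, and the local Hölder norm of order $s-1/2$ of $m_\vartheta$ is $O_\prec(1)$.*

*(iii) Let $J_\vartheta=S_\vartheta m_\vartheta'$ and*
$$c_1=E_z[m'(Z)\{W-H(Z)\}],\qquad C_1=p_\vartheta E_z[(W-H_\vartheta)m(Z)],$$
$$C_2=p_\vartheta E_z[(W-H_\vartheta)m'(Z)\{W-H(Z)\}^\top].$$
*In the norm $f\mapsto\|1_{R'}f/p\|_p$, both $pc_1$ and $J_\vartheta-Sm'$ are $O(|\Delta|)$, and*
$$C_1=J_\vartheta\Delta+Q_1[\Delta,\Delta]+O(|\Delta|^{s\wedge3}),\qquad C_2=J_\vartheta+Q_2[\Delta]+O(|\Delta|^{(s\wedge3)-1}).$$
*The forms $Q_1,Q_2$ are nonrandom and bounded in this norm. They are zero when $s=2$.*

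**Proof.** The complete-case subdensity of $(T,W)$ is $q(z-\vartheta^\top y,y)\le Ce^{-c(|z|+|y|)}$. Condition (b) also gives $p_\vartheta(z)\ge\exp\{-C(1+|z|)^{M+1}\}$. These two bounds imply the moment bound, and differentiation under the integral gives the derivative bounds. Since $q$ is bounded below on compact sets, so are $p$ and the eigenvalues of $S$. Condition (c) then bounds $I^{-1}$.

In particular $R'\subset[-C\log n,C\log n]$. On $R'$, the density $p_\vartheta(z)$ changes by a factor $1+O(n^{-c})$ when $z$ or $\vartheta$ changes by a negative power of $n$. Part (ii) follows from $m_\vartheta(z)=E_zm(z+\Delta^\top W)$.

For (iii), differentiate in $\Delta$. The derivatives involve conditional means of $m^{(j)}(Z)$, $j\le s\wedge3$, times factors of polynomial growth. They are bounded in the stated norm by Jensen's inequality, because $\int\{m^{(j)}\}^2e^{-c|z|}dz\le C$. At $\Delta=0$ we have $c_1=0$, $C_1=0$ and $\partial C_1/\partial\Delta=C_2=J_\vartheta=Sm'$. Taylor's formula completes the proof. ∎

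**Lemma 2.** *After alteration on negligible events, the following hold.*

*(i) $\chi(\hat p/\tau)$ vanishes off $R$, and equals one on $\{p\ge4\tau\}$ except on a negligible event. On $R'$, $\hat p'\prec p(1+\rho/h)$.*

*(ii) On $R'$, each of $\hat m-m_\vartheta$, $\tilde m-m_\vartheta$, $\check m-m_\vartheta$ and $\hat H-H_\vartheta$ is $O_\prec(\rho)$, with derivative $O_\prec(\rho/h)$. Each is the sum of a bias and a noise $\sum_j\ell_j(z)e_j$, summed over complete cases. The bias is $O_\prec(h^{s-1/2})$, and $O_\prec(h^s)$ for $\hat H$. Given $\vartheta$ and the pairs $(\delta_j,T_j)$, the weights $\ell_j$ are fixed and the $e_j$ are independent and centred.*

*(iii) For $f$ supported in $R'$, $\sum_j|\int fp\,\ell_j|^2\le C\|f\|_p^2/n$.*

**Proof.** Let $n'$ be the size of the subsample and $\ell_j$ the local polynomial weights. Take $e_j=Y_j-m_\vartheta(T_j)$ or $W_j-H_\vartheta(T_j)$. Since $nh\tau\ge n^c$, Bernstein's inequality on a fine grid gives the following outside a negligible event, uniformly on $R'$:

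- there are at most $Cnhp(z)$ complete cases with $|T_j-z|\le h$;
- $1/2\le\hat p/p\le2$;
- the local moment matrix divided by $p(z)$ is within $O(n^{-c})$ of the moment matrix of $\Phi$.

The same inequality gives $\hat p\le\tau$ off $R$ for $|z|\le\log^2n$. The presence of complete cases further out is negligible. The exceptional event depends only on $\vartheta$ and the pairs $(\delta_j,T_j)$ of the subsample. On it, set the weights and $\hat p$ to zero.

Off that event, $\ell_j(z)$ vanishes unless $|T_j-z|\le h$, and
$$n'hp(z)\ell_j(z)=\Phi^*\{(T_j-z)/h\}+O(n^{-c}),\qquad|\ell_j'(z)|\le C/\{nh^2p(z)\}.\tag{5.2}$$
Here $\Phi^*$ is the equivalent kernel, with $\int\Phi^*=1$. Reproduction of polynomials and Lemma 1 bound the biases and their derivatives. The Marcinkiewicz–Zygmund inequality bounds the noises, and Rosenthal's inequality bounds $\hat p'$. Finally, $|\int fp\ell_j|^2\le C(n^2h)^{-1}\int_{|z-T_j|\le h}|f|^2dz$. Summing over $j$ proves (iii). ∎

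The next lemma compares $\hat A$ with a version based on the true index. Let
$$\nu(z)=\frac1{n_1p(z)}\sum_{j\in\mathcal D_1}\delta_j\varepsilon_jK'_{b(z)}(z-Z_j),\qquad\zeta=(\gamma+\nu)1_R.$$

**Lemma 3.** *We have $\hat A\prec1$, $\|\hat A-A\|_p\prec\sqrt r$ and $\|\hat A'\|_p\prec\Lambda$. If $\Delta_n=n^{-1/2}$, then*
$$E\int\Big|\hat A-A-\frac\zeta{V(m)}\Big|^2|S|\,dz=o(r),\qquad E\Big|\int(\hat A-A)Sm'dz\Big|^2=o(r).\tag{5.3}$$

**Proof.** Subtract the unit mass at zero from $K$, and let $Q$ be the $(s-1)$-fold antiderivative of the difference. By the moment conditions, $Q$ has compact support and $\int Q=0$. It is Lipschitz on each half-line, and
$$\gamma(z)=b(z)^{s-1}(Q_{b(z)}*m^{(s)})(z).\tag{5.4}$$
By Schur's test, $\int_z^{z+1}\gamma^2\le CrB(z)^{2s-2}$ for $|z|\le\log^2n$. Also $\gamma$ is bounded everywhere. Uniformly on $R$,
$$E\zeta^2=\{1+o(1)\}\mathcal M,\qquad E\nu^4\le C(E\nu^2)^2,\qquad\nu\prec\sqrt{r/p}\prec1.$$
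By Lemma 1, $(p+|S|)/(pB^3)\le C(1+|z|)^{-4}$. Hence
$$\int\mathcal M(p+|S|)=O(r),\qquad\lim_{z_0\to\infty}\limsup_n\sup_{\mathcal P}\,r^{-1}\!\int_{|z|>z_0}\mathcal M(p+|S|)=0.\tag{5.5}$$

Split $\hat m-m$ into $m_\vartheta-m$, the bias and the noise. The first two contribute $O_\prec(N\Delta_n)$ to $\hat D$. By (5.2) and $h/b=O(n^{-c})$, the coefficient of $e_j$ in $\hat D(z)$ is
$$\{K_b'(z-T_j)+O(n^{-c}b^{-2})\}/\{n_1p(z)\},$$
and only $O(nbp)$ coefficients are nonzero.

Given $\vartheta$, the differences $\delta_je_jK_b'(z-T_j)-\delta_j\varepsilon_jK_b'(z-Z_j)$ are independent and centred. They vanish unless $T_j$ or $Z_j$ is within $Cb$ of $z$, and then have size $O_\prec(N\Delta_nb^{-2})$. Rosenthal's inequality therefore gives, on $R$,
$$\hat D-m'-\zeta\prec n^{-c}\sqrt{r/p}+N\Delta_n.\tag{5.6}$$

With $\chi=\chi(\hat p/\tau)$,
$$\hat A-A-\frac\zeta{V(m)}=\chi\frac{\hat D-m'-\zeta}{V(\hat m)}+\chi(m'+\zeta)\Big\{\frac1{V(\hat m)}-\frac1{V(m)}\Big\}-(1-\chi)\frac{m'+\zeta}{V(m)}.$$
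The first term is bounded by (5.6). The second has norm $O_\prec\{(nh)^{-1/2}+\Delta_n\}$. The third is supported on $\{p<4\tau\}$. This set eventually avoids every compact set, and the integral of $p+|S|$ over it is $O\{\tau(\log n)^C\}=o(r)$. Together with (5.5), this proves the first two assertions and the first part of (5.3).

For the derivative, $(m'+\gamma)(z)=\int K(y)m'\{z-b(z)y\}dy$ has a derivative of norm $O_\prec(1)$ on $R$. Differentiating the other parts of $\hat D$ multiplies their bounds by $N$, which gives norm $O_\prec(N\sqrt r)$. The derivatives of $V(\hat m)$ and $\chi(\hat p/\tau)$ are $O_\prec(1+\rho/h)$. By (5.1), $\|\hat A'\|_p\prec\Lambda$.

For the second part of (5.3), the first part, (5.5) and the Cauchy–Schwarz inequality reduce the problem to $\int\zeta f$, where $f$ is $SA$ times a fixed smooth cutoff. The variance of $\int\nu f$ is $O(N^2/n)=o(r)$. By (5.4),
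$$\int\gamma f=\sqrt r\int m^{(s)}(y)\Big\{\int f(z)B(z)^{s-1}Q_{b(z)}(z-y)dz\Big\}dy.$$
The inner integral vanishes outside a fixed compact set. It tends uniformly to zero, since the functions $f$ are equicontinuous and $\int Q=0$. ∎

Define
$$\varphi=I^{-1}\delta\{W-H(Z)\}A(Z)\varepsilon,\qquad \varphi^\zeta=I^{-1}\delta\{W-H(Z)\}\frac{\zeta(Z)}{V\{m(Z)\}}\varepsilon.$$
Then $\operatorname{Var}\varphi=I^{-1}$. Let $\bar\varphi_5$ and $\bar\varphi^\zeta_5$ be their averages over $\mathcal D_5$, and $\bar\varphi$ the average of $\varphi$ over all $n$ observations.

**Lemma 4.**

*(i) $\theta^+-\theta=\bar\varphi_5+O_\prec(\sqrt{r/n})$.*

*(ii) If $\Delta_n=n^{-1/2}$, then $E|\theta^+-\theta-\bar\varphi_5-\bar\varphi_5^\zeta|^2=o(r/n)$.*

*(iii) Suppose in addition that $\vartheta-\theta$ is, up to $O_\prec(r_*)$, an average of $\varphi$ over a subsample whose size has order $n$. Then $nE\{(\theta^+-\theta)\bar\varphi^\top\}=I^{-1}+o(r)$.*

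**Proof.** Let $E_0$ denote expectation over a new observation, with all fits held fixed. Let $\Psi$ be the average of $\hat\varphi-E_0\hat\varphi$ over $\mathcal D_5$.

*The estimating function.* Conditioning on $T$ gives
$$E_0\hat\varphi=\int\hat AC_1+\int(\hat H-H_\vartheta)\hat A(\hat m-m_\vartheta)p_\vartheta=\int\hat AC_1+U+O_\prec(r_*/\sqrt n).$$
Here $U$ comes from the noise of $\hat H$, and the remainder from its bias. By Lemma 2(iii), $U\prec(n^2h)^{-1/2}\le\sqrt{r_*/n}$.

In $\hat\varphi$, replace successively $\hat H(T)$ by $H(Z)$, $Y-\hat m(T)$ by $\varepsilon$, and $\hat A(T)$ by $\hat A(Z)$. For the last replacement, integrate $\hat A'$ between $T$ and $Z$. Lemmas 1–3 give
$$\big[E_0|\hat\varphi-\delta\{W-H(Z)\}\hat A(Z)\varepsilon|^2\big]^{1/2}\prec(nh)^{-1/2}+\Delta_n\Lambda.\tag{5.7}$$
The right side is $O(\sqrt r)$, and it is $O(\sqrt{r_*})$ if $\Delta_n=n^{-1/2}$. Since $\hat\varphi\prec1$, Lemma 3 and Rosenthal's inequality yield $\Psi=I\bar\varphi_5+O_\prec(\sqrt{r/n})$.

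*The matrix $\hat G$.* Its mean given the other subsamples is $\int\hat A\tilde S\tilde m'$, where
$$\tilde S=S_\vartheta+p_\vartheta(\hat H-H_\vartheta)(\hat H-H_\vartheta)^\top.$$
Let $G_2$ be the deviation of $\hat G$ from this mean, and put $G=\int\hat AJ_\vartheta$. We have
$$\int\hat A(\tilde S-S_\vartheta)m_\vartheta'\prec(nh)^{-1},\qquad \|(\hat A\tilde S)'/p\|_p\prec\Lambda.$$
Integrate $\int\hat A\tilde S(\tilde m-m_\vartheta)'$ by parts. The bias of $\tilde m$ contributes $O_\prec(h^{s-1/2}\Lambda)=O_\prec(r_*)$. Hence
$$\hat G=G+G_1+G_2+O_\prec(r_*),\qquad G_1=-\sum_{j\in\mathcal D_3}e_j\int(\hat A\tilde S)'\ell_j.\tag{5.8}$$
Lemma 2(iii) gives $G_1\prec\Lambda/\sqrt n$. Rosenthal's inequality gives the same bound for $G_2$, because $\|1_R\tilde m'\|_p\prec\Lambda$ and $1_R\tilde m'\prec1/h$. Also
$$G-I=\int(\hat A-A)Sm'+O_\prec(\Delta_n).$$
Thus $\hat G-I\prec\sqrt r$. We replace $\hat G$ by $I$ on the negligible event that $|\hat G-I|$ exceeds half the smallest eigenvalue of $I$.

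*Parts (i) and (ii).* Substitution in (2.3) gives
$$\theta^+-\theta=\hat G^{-1}\Big\{\Psi+U-(G_1+G_2)\Delta+\int\hat A(C_1-J_\vartheta\Delta)+O_\prec(r_*\Delta_n)\Big\}.$$
The integral is $O_\prec(\Delta_n^2)$ by Lemma 1, and (i) follows.

From now on let $\Delta_n=n^{-1/2}$. Put $\bar Q_j=\int_{R'}AQ_j$. Lemma 1 and (5.1) give
$$\theta^+-\theta=\hat G^{-1}\Psi+I^{-1}\Xi+O_\prec(\sqrt{rr_*/n}),\tag{5.9}$$
where
$$\Xi=U-(G_1+G_2)\Delta+\bar Q_1[\Delta,\Delta]\prec\sqrt{r_*/n}.$$
By (5.3), $E|\hat G-I|^2=o(r)$. Since $E_0|\hat\varphi|^2\le C+O_\prec(r)$, conditioning gives $E|(\hat G^{-1}-I^{-1})\Psi|^2=o(r/n)$. Part (ii) now follows from (5.3), (5.7) and (5.9).

*Part (iii).* The remainder in (5.9) contributes $O(n^c\sqrt{rr_*})=o(r)$ for small $c$. We treat the other terms in turn.

The term $\Psi$ is centred given the other subsamples. Also $E[\{Y-\hat m(T)\}\varepsilon|X,\delta]=V\{m(Z)\}$ for a new observation. Therefore
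$$nE(\hat G^{-1}\Psi\bar\varphi^\top)=E(\hat G^{-1}G^*)I^{-1},\qquad G^*=\int\hat AC_2-\int\hat A(\hat H-H_\vartheta)c_1^\top p_\vartheta.$$
Lemma 1 gives $G^*=G+\bar Q_2[\Delta]+O_\prec(r_*)$. By (5.8),
$$\hat G^{-1}G^*=\mathrm{Id}+I^{-1}(\bar Q_2[\Delta]-G_1-G_2)+O_\prec(r_*).$$
Since $EG_1=EG_2=0$ and $E\Delta\prec r_*$, the expectation is $\mathrm{Id}+o(r)$.

It remains to show that $E(\Xi\bar\varphi^\top)=o(r/n)$. The term $U$ is centred given all data outside $\mathcal D_2$, and it involves no response from $\mathcal D_2$. As $E(\varphi|X,\delta)=0$, it follows that $E(U\bar\varphi^\top)=0$. The same argument with $\mathcal D_4$ gives $E(G_2\Delta\bar\varphi^\top)=0$.

For $G_1$, condition on the other subsamples and on the pairs $(\delta_j,T_j)$ in $\mathcal D_3$. Then $e_j$ is correlated only with $\varphi_j$, and their covariance is $I^{-1}c_1(T_j)$. By Cauchy–Schwarz and Lemmas 1(iii) and 2(iii),
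$$E(G_1\Delta\bar\varphi^\top)\prec n^{-1}\Delta_n\cdot\frac{\Lambda}{\sqrt n}\cdot\sqrt n\,\Delta_n=\frac\Lambda{n^2}\le\frac{2r_*}n.$$

Finally, the mean of a product of three centred sample averages is $O(n^{-2})$. The expansion of $\vartheta$ therefore gives $E(\bar Q_1[\Delta,\Delta]\bar\varphi^\top)\prec r_*/n$. ∎

**Lemma 5.** *The initial value of Step 1 satisfies the hypotheses of Lemma 4(iii).*

**Proof.** Consider the regression functions allowed by (c), restricted to $|x|\le\log^2n$. A Sobolev ball of order $s$ on a unit interval has uniform $\eta$-entropy $O(\eta^{-1/s})$ (Birman and Solomjak, 1967). So these functions have a uniform $N^{-s}$-net of logarithmic size $O(N\log^2n)$. The least squares fit in Step 1 is taken over this net, using the complete cases with $|X|\le\log^2n$.

Let $\hat f$ be the fitted regression function and $f$ the true one. Truncate the errors at an arbitrarily small power of $n$. Bernstein's inequality and a union bound give $\int_{|x|\le\log^2n}(\hat f-f)^2q\prec N/n$.

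Let $\Omega(x)$ be $m'\{(1,\theta^\top)x\}$ times a nonnegative smooth cutoff, equal to one on a large fixed ball. For a single-index function with parameter $\vartheta$, its integral against $-\nabla\Omega$ is a multiple of $(1,\vartheta^\top)^\top$. For $f$ this multiple is bounded below, by (c). Moreover $\nabla\Omega$ is bounded in $L^2$, and $q$ is bounded below on its support. Taking ratios of coordinates shows that the fitted index has error $O_\prec(\sqrt{N/n})$.

Now apply Lemma 4(i), noting that $\sqrt{r/n}\le\min(r_*,n^{-1/2})$. ∎

**Proof of Theorem 3.1.** The final projection acts only on a negligible event. Write $\hat\theta-\theta=\bar\varphi+\mathcal R$. Lemmas 4 and 5 give
$$\mathcal R\prec\sqrt{r/n},\qquad E(\mathcal R\bar\varphi^\top)=o(r/n),\qquad E\Big|\mathcal R-\frac1n\sum_i\varphi_i^\zeta\Big|^2=o(r/n),$$
where $\varphi_i^\zeta$ uses the function $\zeta$ belonging to the fold of observation $i$.

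The $\varphi_i^\zeta$ are uncorrelated, even across folds. Indeed, the factor $\zeta(Z_i)$ is affine in the errors and does not involve $\varepsilon_i$. Given all covariates and indicators, the only surviving term in $\varphi_i^\zeta\varphi_j^{\zeta\top}$ is the one containing $\varepsilon_i^2\varepsilon_j^2$. By (2.1), its conditional mean is
$$\delta_i\delta_j\{W_i-H(Z_i)\}\{W_j-H(Z_j)\}^\top$$
times a function of $(Z_i,Z_j)$. This has expectation zero. Therefore
$$nE(\mathcal R\mathcal R^\top)=I^{-1}\Big\{\int\frac{S\,E\zeta^2}{V(m)}dz\Big\}I^{-1}+o(r),$$
and (5.5) proves the first formula.

Next,
$$\psi(\hat\theta)-\psi(\theta)=a^\top(\hat\theta-\theta)+\tfrac12\nabla^2\psi[\bar\varphi,\bar\varphi]+O_\prec(\sqrt r/n).$$
Third moments of $\bar\varphi$ are $O(n^{-2})$. So the last two terms change the excess risk by $O_\prec(\sqrt{r/n})=o(r)$, which proves (3.1). ∎

For the lower bound we use the van Trees inequality (Gill and Levit, 1995). Consider a regular parametric model and a continuously differentiable, compactly supported prior density of finite information. Let $\mathcal J$ be the prior information plus the prior mean of the Fisher information. For a scalar parameter $t$, the Bayes squared risk for an absolutely continuous $\Upsilon(t)$ is at least $(E\Upsilon')^2/\mathcal J$. For a vector parameter, the Bayes squared risk for $e^\top t$ is at least $e^\top\mathcal J^{-1}e$.

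We now construct a least favourable path, keeping the design fixed. Let $\chi_n$ be a smooth cutoff equal to one on $|z|\le\log^2n$ and zero on $|z|\ge2\log^2n$, with bounded derivatives. For $|t|\le1/N$, define $\theta_t$ and a flow $\sigma_t$, starting from $\theta_0$ and the identity map, by
$$\partial_t\sigma_t=(\chi_n\dot\theta_t^\top H_{\theta_t})\circ\sigma_t,\qquad m_{t,u}=(m_0+u)\circ\sigma_t^{-1}.$$
Here $\dot\theta_t$ is $I^{-1}a$ evaluated at $(\theta_{t'},m_{t',0})$, and $t'$ is $t$ rounded towards zero to a multiple of $1/n$. This defines the path recursively.

By Lemma 1, Gronwall's inequality and induction over the steps, $\dot\theta_t$ stays bounded. Also $\sigma_t$ and $\sigma_t^{-1}$ differ from the identity by $O_\prec(1/N)$, together with their first $s$ derivatives. The rounding changes $\dot\theta_t$ by $O_\prec(1/n)$. With $Z=X^{(1)}+\theta_t^\top W$, the construction gives
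$$\frac d{dt}m_{t,u}(Z)=m_{t,u}'(Z)\,\dot\theta_t^\top\{W-\chi_n(Z)H_{\theta_t}(Z)\}\tag{5.10}$$
for every perturbation $u$.

**Lemma 6.** *Assume (d) and (e). Let $u$ have any prior on smooth functions supported in a fixed compact set, with*
$$\sup|u|\le CN/\sqrt n,\qquad\sup|u'|\le C,\qquad\int u'^2\le Cr.$$
*Independently, let $t$ have density $N\cos^2(\pi Nt/2)$ on $|t|\le1/N$. For every estimator, the prior mean of the excess risk at $(\theta_t,m_{t,u})$ is at least*
$$\int w_0(z)\,E\operatorname{Var}\{u'(z)\,|\,t,\text{ observations }2,\dots,n\}\,dz-o(r).$$

**Proof.** Let $\mathcal I_t$ be the Fisher information for $t$ after $u$ has been integrated out. The prior information is $\pi^2N^2=o(nr)$. The van Trees inequality and $x^2/y\ge2x/n-y/n^2$ give
$$nE(\hat\psi-\psi)^2\ge E(2a^\top\dot\theta_t-\mathcal I_t/n)-o(r).\tag{5.11}$$

Fix $t$, and evaluate all quantities at $(\theta_t,m_{t,u})$. Put $\xi_i=\varepsilon_iA(Z_i)$. By (5.10), the score for $t$ given $u$ is
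$$\sum_i\delta_i\,\dot\theta_t^\top\{W_i-H(Z_i)\}\,\xi_i,$$
apart from a term due to $1-\chi_n$ whose $L^2$ norm is smaller than every power of $1/n$. The marginal score is its posterior mean.

The posterior of $u$ depends only on the triples $(\delta_i,Z_i,\delta_iY_i)$. Given these, the $W_i$ of the complete cases are independent, with mean $H(Z_i)$ and covariance $(S/p)(Z_i)$. All cross terms in the squared marginal score therefore vanish, and
$$\frac{\mathcal I_t}n=E(\dot\theta_t^\top I\dot\theta_t)-E\Big[\delta_1\frac{\dot\theta_t^\top S(Z_1)\dot\theta_t}{p(Z_1)}\operatorname{Var}(\xi_1|\text{data})\Big]+o(r).\tag{5.12}$$

The value of $I$ at $m_{t,u}$ differs from its value at $m_{t,0}$ by $O(\sup|u|+r)$. To see this, integrate by parts the term that is linear in $u'$. Hence
$$2a^\top\dot\theta_t-\dot\theta_t^\top I\dot\theta_t=v-(\dot\theta_t-I^{-1}a)^\top I(\dot\theta_t-I^{-1}a)=v-O(N^2/n+r^2).$$
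By (5.11) and (5.12), the mean excess risk is at least the prior mean of the bracketed term in (5.12), minus $o(r)$.

Restrict that term to $|Y_1|\le\log n$ and to $Z_1$ in a large compact set. Write $m_1=m_{t,0}(Z_1)$. On this event,
$$\xi_1=\frac{Y_1-m_1}{V(m_1)}\,m_{t,u}'(Z_1)+O\Big(\frac{N\log n}{\sqrt n}\Big),$$
and the last term is $o(\sqrt r)$. On the same event, the likelihood of observation 1 varies with $u$ by a factor $1+o(1)$. Removing this observation from the posterior thus changes posterior variances by a factor $1+o(1)$.

The conditional mean of $(Y_1-m_1)^21\{|Y_1|\le\log n\}$, given $Z_1$, $\delta_1=1$ and the other observations, is $V(m_1)+o(1)$. Finally, $\dot\theta_t^\top S\dot\theta_t/V\to w_0$ on compact sets, and $\sigma_t$ tends to the identity in $C^1$. The substitution $Z_1=\sigma_t(z)$ completes the proof. ∎

Let $k$, $B^*$ and $B_0$ be as in Remark 3.1. The constant $\Gamma$ is finite by Lemma 1. Direct integration gives
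$$\int\frac{dz}{\kappa_0(B^*)^{2s+1}}\cdot\frac1\pi\int_0^1\omega^{2s}(\omega^{1-s}-1)d\omega=L,\tag{5.13}$$
$$C^*=\int\frac{w_0\,dz}{\kappa_0(B^*)^3}\cdot\frac1\pi\int_0^1\omega^2k\,d\omega=B_0^{2s-2}L+\int\frac{w_0\,dz}{\kappa_0(B^*)^3}\cdot\frac1\pi\int_0^1\omega^2k^2d\omega.\tag{5.14}$$

**Proof of Theorem 3.2.** Fix a small $\eta>0$. Partition $[-z_0,z_0]$ into intervals of length $\ell$ with midpoints $z_j$. Let $0\le\chi_j\le1$ be a smooth function supported in the $j$th interval and equal to one on a fraction $1-\eta$ of it. Put $b_j=B^*(z_j)/N$ and $\omega_i=2\pi i/\ell$. For $\eta\le b_j\omega_i\le1-\eta$, let
$$\varsigma_{ji}^2=(1-\eta)\frac{(b_j\omega_i)^{1-s}-1}{n\kappa_0(z_j)},$$
and define
$$u(z)=\sum_{j,i}\varsigma_{ji}\,\chi_j(z)\sqrt{2/\ell}\,(x_{ji}\cos\omega_iz+x_{ji}'\sin\omega_iz).$$
The coefficients $x_{ji},x'_{ji}$ are independent. Their common density is smooth and compactly supported, with mean zero, variance one and information at most $1+\eta$.

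There are $O(N)$ terms, with amplitudes $O(n^{-1/2})$ and frequencies $O(N)$. So the conditions of Lemma 6 hold. By Leibniz's rule and orthogonality,
$$\int\{u^{(s)}\}^2\le\sum_{j,i}\varsigma_{ji}^2\omega_i^{2s}(x_{ji}^2+x_{ji}'^2)+O(1/N).$$
For small $\ell$, (5.13) and Hoeffding's inequality bound this by $(1-\eta/2)L$, except with probability $e^{-cN}$. The bounds on $\sigma_t$ then show that the law with parameters $(\theta_t,m_{t,u})$ lies in $\mathcal P^0_\alpha$. We may truncate $\hat\psi$ to a bounded interval, so the exceptional set contributes $o(r)$.

Given $t$, consider the coefficients $\varsigma_{ji}x_{ji}$ and $\varsigma_{ji}x_{ji}'$. Their Fisher information matrix is block diagonal in $j$. Since $\chi_j\le1$, block $j$ is at most $n\{\bar\kappa_j+o(1)\}$ times the identity, where $\bar\kappa_j$ is the maximum of $\kappa_0$ on the interval. Where $\chi_j=1$, the vector van Trees inequality bounds the mean posterior variance of $u'(z)$ below by
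$$\frac2\ell\sum_i\frac{\omega_i^2}{n\{\bar\kappa_j+o(1)\}+(1+\eta)/\varsigma_{ji}^2}.$$
After division by $r$, the lower limit of this Riemann sum is at least
$$\frac{1-\eta}{1+\eta}\cdot\frac1{\bar\kappa_jB^*(z_j)^3}\cdot\frac1\pi\int_\eta^{1-\eta}\omega^2k(\omega)d\omega.$$
Apply Lemma 6. Then let $\ell\to0$, $\eta\to0$ and $z_0\to\infty$. By (5.14), the limit is $C^*$. ∎

**Proof of Theorem 3.3.** Let $\mathcal T_n(K,B,P)=r^{-1}\int w\mathcal M$, computed with $n_1=n$. The proof has three parts.

*Choice of a pair for a given centre.* Take a smooth, even, compactly supported function $k_1$ with $k\le k_1\le1$, equal to one near zero, and with $\int\omega^2k_1^2$ close to $\int\omega^2k^2$. Its inverse Fourier transform is a Schwartz function. Truncate it smoothly and restore its moments of orders $0,\dots,s-1$ by a small correction. This produces a sequence of admissible kernels, not depending on the centre, for which
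$$\limsup\,\sup_\omega|\hat Q(\omega)|\le1,\qquad\int K'^2\to\frac1\pi\int_0^1\omega^2k^2d\omega.$$
Here hats denote Fourier transforms, so that $|\hat Q|=|1-\hat K|/|\omega|^{s-1}$.

Next, smooth $\min\{B^*,C(1+z^2)^{(M+2)/2}\}$ from below, with $C$ large. This gives an admissible $B\le B^*$ for which $\int w_0/(\kappa_0B^3)$ is arbitrarily close to its value at $B^*$. By separability, $B$ can be taken from one countable family, whatever the centre and $L$.

Write $m=m_0+u$. The contribution of $m_0$ to $\gamma$ is $O(b^s)$ and can be ignored. For $u$, use (5.4) and consider the operator $f\mapsto(Q_{b(z)}*f)(z)$ on a compact interval. With $x(z)=\int_0^zdy/B(y)$, its kernel differs from
$$\{B(z)B(y)\}^{-1/2}NQ[N\{x(z)-x(y)\}]$$
by $O(1)$, and only where $|z-y|\le C/N$. The displayed kernel defines an operator unitarily equivalent to a restricted convolution, of norm at most $\sup|\hat Q|$. By Schur's test, the difference has norm $O(1/N)$. With (5.5) for the tails, we obtain, uniformly over $\mathcal P_\alpha$,
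$$\mathcal T_n\le L\sup(wB^{2s-2})\sup|\hat Q|^2+\int K'^2\int\frac w{\kappa B^3}+o(1).$$
As $\alpha\to0$, the functions $q,m,m'$ converge locally uniformly to their values at the centre, by equicontinuity. So do $w$ and $\kappa$, and their tails are controlled by Lemma 1. Since $w_0B^{2s-2}\le B_0^{2s-2}$, (5.14) shows that one countable list $(K_l,B_l)$ satisfies
$$\inf_l\ \lim_{\alpha\to0}\limsup_n\sup_{\mathcal P_\alpha}\mathcal T_n(K_l,B_l,P)\le C^*\tag{5.15}$$
for every centre and every $L$.

*The weights (3.2).* Fix $F$, $\eta$ and the first $l_0$ pairs, using the first pair in Step 1. By (5.5), choose $z_0$ so that $\int(1-\chi_0)w\mathcal M_l\le\eta r$ for $l\le l_0$ and large $n$.

Form $\tilde w$ from the least squares fit of Lemma 5 and kernel estimates of $p,H,S$, computing $I$ over a slowly growing interval. The fitted link and, by interpolation, its derivative are consistent on compact sets. Hence $\sup|\hat w-\chi_0w|=o_P(1)$ and $\sup|\hat w'|=O_P(N)$, uniformly over $\mathcal P$.

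The kernel defining $\hat D_l-\hat D_1$ annihilates polynomials of degree $s$, and so does its derivative in $z$. As in Lemma 3, the $L^2$ norms of $\hat D_l-\hat D_1$ and its derivative on compact sets are therefore $O_\prec(\sqrt r)$ and $O_\prec(N\sqrt r)$. Integration by parts and Lemmas 1(ii) and 2 give, for small $c>0$,
$$\int\hat w(\hat D_l-\hat D_1)(\check m'-m')=O_P(n^cN\sqrt{r/n})=o_P(r).$$
By (5.6), the integral in (3.2) thus equals $\int\chi_0w\zeta_l^2+o_P(r)$, apart from a term not depending on $l$.

This last integral has variance $O(r^2/N)$. Indeed, its linear part has variance $O(N^2r/n)$. For its quadratic part, $E\nu_l^4=O(r^2)$ on compact sets. When $|z-z'|>C/N$, no observation enters both $\nu_l(z)$ and $\nu_l(z')$, so their squares have nonpositive covariance. It follows that $\hat\lambda_l-\lambda_l=o_P(1)$ for the nonrandom weights
$$\lambda_l\propto\exp\Big\{-\frac1{\eta r}\int\chi_0w\mathcal M_l\Big\}.$$

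The weights are bounded and $E\nu_l^4\le C(E\nu_l^2)^2$. So Lemma 3 holds for the averaged $\hat A$, with $\zeta=\sum_l\lambda_l\zeta_l$. This $\hat A$ still does not use $\mathcal D_2,\dots,\mathcal D_5$, and $\zeta$ is still affine in the errors. Lemma 4 and the proof of Theorem 3.1 therefore apply unchanged. By convexity and the usual bound for exponential weights, uniformly over $\mathcal P$,
$$\frac{\mathcal E_n}{r}\le\sum_l\frac{\lambda_l}r\int w\mathcal M_l+o(1)\le\frac F{F-6}\min_{l\le l_0}\mathcal T_n(K_l,B_l,P)+\eta(1+\log l_0)+o(1).$$

*Conclusion.* Take $l_0=j$, $F=j+6$ and $\eta=j^{-2}$. Let $j=j_n\to\infty$ so slowly that the last remainder still tends to zero, and call the resulting estimator $\hat\psi^*$. For every fixed $l$,
$$\limsup_n\sup_{\mathcal P}\{r^{-1}\mathcal E_n(\hat\psi^*,P)-\mathcal T_n(K_l,B_l,P)\}\le0.$$
The theorem follows from (5.15). ∎
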